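# Rank and Spectrum of the Output Controllability Gramian of Nondegenerate Lattice Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an infinite chain, the energy needed to steer a set of target nodes is known to grow at least exponentially with their distance from the driver node. We prove two-sided estimates for stable, strongly connected lattices of any dimension. The weights must satisfy a nondegeneracy condition, which holds generically and for every nearest neighbor lattice. The targets form the ball of radius $L$ about a fixed finite set of driver nodes. First, we show that the rank of the output controllability Gramian grows only linearly in $L$, and that its $j$th largest nonzero steady state eigenvalue lies between two exponentials in $j$. For one driver node, or in dimension at least two, we also find the exact leading term of the logarithm of each nonzero eigenvalue at finite horizons. Second, for one driver node, we compute the rank for nearest neighbor lattices, and the worst steady state energy on the chain up to a constant factor.

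**Keywords:** Networks; Linear optimal control; Lattices; Controllability Gramian; Newton polytopes.

## 1 Introduction

The cost of steering part of a linear network is determined by the output controllability Gramian. Its rank is the number of independent directions in which the target nodes can be moved, and its nonzero eigenvalues give the energy of each direction. Upper bounds on Gramian eigenvalues, and hence lower bounds on energy, are available in considerable generality [3, 18, 19]. Exact exponential rates are known for full control of certain large finite networks from a single input [2].

Numerical work indicates that the energy of target control is exponential in the distance between drivers and targets [5]. Klickstein and Sorrentino [11, 13] derived an integral formula for the Gramian of an infinite lattice. For the nearest neighbor chain with one driver, they showed that the trace of the inverse Gramian is at least exponential, and the negative log determinant at least linear, in the distance to the furthest target [11]. Single targets and pairs of targets are studied in [12]. These results do not bound the energy of a large target set from above, and they do not say which target states can be reached in higher dimensions. Ammari and Sini [1] recently described reachable sets and sharp single-source costs for a different model, the wave equation on a metric tree.

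The first contribution of this paper is a two-sided estimate of the entire nonzero spectrum. It applies to stable, strongly connected, nondegenerate lattices, with finitely many drivers and with the ball of radius $L$ about them as the target set. In a directed lattice, the radius is measured along paths toward the drivers. Although the ball has order $L^d$ nodes, the rank is of order $L$. At steady state, the worst energy over reachable unit states is $e^{\Theta(L)}$, and the negative log determinant on the reachable space is $\Theta(L^2)$. At a fixed horizon, if $d\ge2$ or there is one driver, that energy is $\exp(2\kappa L\log L+O(L))$. The integer $\kappa$ depends only on the lattice.

The second contribution is explicit information for nearest neighbor lattices with one driver. We compute the rank, which for the isotropic square lattice is exactly $2L$. For the chain, we complement the lower bound of [11] by an upper bound that holds for every output controllable target set and is attained up to a constant factor.

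The proofs adapt ideas from outside control theory. Recurrences among lattice Green functions are classical [16, 17]. Our reduction by the Newton polytope follows work on Brieskorn and Petrov modules [7, 9, 14], and the polynomial bases are in the spirit of Forney [8], whose theory is also used in [1]. The monodromy and Wronskian arguments are modeled on zero estimates for Abelian integrals [4, 10] and on Shidlovskii's lemma [20].

Section 2 introduces the model. Section 3 states and proves the main theorem. Section 4 treats nearest neighbor lattices and the control metrics, and Section 5 discusses the consequences for input placement.

## 2 Preliminaries

We describe the lattices under consideration and then express the Gramian through Laurent polynomials.

### 2.1 Lattice Graphs

Let $\mathcal P=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$. For $f\in\mathcal P$, let $\langle f\rangle$ be its constant term, which is its mean over the unit torus. We use the same brackets for the mean of other functions on the torus. Let $\|f\|$ be the Euclidean norm of the coefficients of $f$. Put $\theta_k=z_k\,\partial/\partial z_k$ and $\theta=(\theta_1,\dots,\theta_d)$.

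**Definition 1 (Lattice Graphs).** A lattice is given by a finite set $\mathcal N\subset\mathbb Z^d$ and nonzero real weights $\psi(\mathbf n)$, $\mathbf n\in\mathcal N$. Its nodes are the points of $\mathbb Z^d$, and there is an edge of weight $\psi(\mathbf n)$ from $\mathbf i+\mathbf n$ to $\mathbf i$. Its lattice function and Newton polytope are
$$\phi(z)=\sum_{\mathbf n\in\mathcal N}\psi(\mathbf n)z^{\mathbf n},\qquad \Delta=\operatorname{conv}\mathcal N .$$

**Definition 2 (Admissible Lattices).** A lattice is *admissible* if it has the following three properties.

1. It is *stable*: $\operatorname{Re}\phi<0$ on the unit torus. In particular, $\mathbf 0\in\mathcal N$.
2. It is *strongly connected*: every point of $\mathbb Z^d$ is a sum of elements of $\mathcal N$. In particular, $\mathbf 0$ is interior to $\Delta$.
3. It is *nondegenerate*: for every proper face $\sigma$ of $\Delta$ and every $z\in(\mathbb C^*)^d$, the vector $\sum_{\mathbf n\in\mathcal N\cap\sigma}\psi(\mathbf n)z^{\mathbf n}\,\mathbf n$ is nonzero.

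**Remark 3.** Nondegeneracy is Kouchnirenko's condition. For fixed $\mathcal N$, it holds outside a proper algebraic set of weights [14]. It holds for all weights if the points of $\mathcal N$ on each facet are linearly independent. This covers all strongly connected one-dimensional lattices, all nearest neighbor lattices, the triangular lattice, and both examples in Fig. 1 of [11].

### 2.2 Linear Dynamics

Fix a set $\mathcal D\subset\mathbb Z^d$ of $n_d\ge1$ driver nodes. The states obey
$$\dot x_{\mathbf i}=\sum_{\mathbf n\in\mathcal N}\psi(\mathbf n)x_{\mathbf i+\mathbf n}+\sum_{\mathbf a\in\mathcal D}\delta_{\mathbf i,\mathbf a}u_{\mathbf a}.$$
Let $\bar W$ be the output controllability Gramian of a finite target set $\mathcal T$ at horizon $t_f$, where $t_f=\infty$ denotes the steady state. A displacement $\mathbf b$ of the targets is reachable exactly when it lies in the range of $\bar W$. Its minimum energy is then $\frac12\mathbf b^T\bar W^+\mathbf b$, where $\bar W^+$ is the pseudoinverse. The set $\mathcal T$ is *output controllable* if $\bar W$ is invertible.

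**Definition 4 (Target Ball).** Let
$$\mathcal T_L=\{\mathbf a+\mathbf n_1+\dots+\mathbf n_L:\ \mathbf a\in\mathcal D,\ \mathbf n_k\in\mathcal N\}.$$

These are the nodes joined to $\mathcal D$ by a path of at most $L$ edges ending in $\mathcal D$. If $\mathcal N=-\mathcal N$, this is the usual ball. In any strongly connected lattice, each edge can be reversed by a path of bounded length. The largest distance from $\mathcal D$ to a node of $\mathcal T_L$ is therefore always of order $L$.

For $f\in\mathcal P$, define the impulse response and, for large $|\lambda|$, the transfer function
$$E_f(t)=\langle fe^{t\phi}\rangle,\qquad G_f(\lambda)=\Big\langle\frac f{\lambda-\phi}\Big\rangle=\sum_{k\ge0}\langle f\phi^k\rangle\lambda^{-k-1}.$$
The response of node $\mathbf i$ to an impulse at $\mathbf a$ is $\langle z^{\mathbf i-\mathbf a}e^{t\phi}\rangle$. Identify a vector on $\mathcal T$ with $f=\sum_{\mathbf i\in\mathcal T}f_{\mathbf i}z^{\mathbf i}$. The Gramian formula of [11] then takes the form
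$$f^*\bar Wf=\sum_{\mathbf a\in\mathcal D}\int_0^{t_f}|E_{z^{-\mathbf a}f}(t)|^2\,dt. \tag{1}$$
Write $\mathbf G_f=(G_{z^{-\mathbf a}f})_{\mathbf a\in\mathcal D}$. By (1), for every $t_f>0$, we have $\bar Wf=0$ exactly when $\mathbf G_f=0$.

We will use two identities. The first is
$$G_{\phi f}=\lambda G_f-\langle f\rangle . \tag{2}$$
For the second, let $\mathcal K=\{f:G_f=0\}$, and note that $\phi\mathcal K\subset\mathcal K$. Then
$$z^{\mathbf i}(w\cdot\theta\phi)\in\mathcal K\qquad\text{whenever } w\in\mathbb C^d,\ w\cdot\mathbf i=0. \tag{3}$$
Indeed, $(k+1)z^{\mathbf i}\phi^k(w\cdot\theta\phi)=w\cdot\theta(z^{\mathbf i}\phi^{k+1})$ has no constant term.

**Definition 5 (Indices).** Let $\kappa+1$ be the dimension over $\mathbb C(\lambda)$ of the span of $1$ and all $G_f$, $f\in\mathcal P$. Let $m$ be the dimension over $\mathbb C(\phi)$ of the span of the monomials $z^{-\mathbf a}$, $\mathbf a\in\mathcal D$.

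The number $\kappa$ depends only on the lattice, and it is finite for admissible lattices by Lemma 7 below. The number $m$ satisfies $1\le m\le n_d$ and counts the drivers that act independently.

## 3 General Lattice

From now on the lattice is admissible. The letters $c,C$ denote positive constants that depend only on the lattice and on $\mathcal D$, and that may change from line to line.

**Theorem 6.** *Consider an admissible lattice with a finite driver set $\mathcal D$ and target set $\mathcal T_L$, $L\ge1$. Let $r_L$ be the rank of $\bar W$, and let $\mu_1\ge\dots\ge\mu_{r_L}$ be its nonzero eigenvalues.*

*(a) There are integers $\kappa_{\mathcal D}\ge1$ and $b$ such that $r_L=\kappa_{\mathcal D}L+b$ for all large $L$ and all $t_f>0$.*

*(b) If $t_f=\infty$, then*
$$e^{-Cj}\le\mu_j\le Ce^{-cj},\qquad 1\le j\le r_L .$$

*(c) If $d\ge2$ or $n_d=1$, then $\kappa_{\mathcal D}=m\kappa$, and for all $1\le t_f\le\infty$,*
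$$\left|\log\frac1{\mu_j}-\frac{2j}{m}\log\Big(1+\frac j{t_f}\Big)\right|\le Cj,\qquad 1\le j\le r_L .$$

The upper bound in (b) is a standard kind of eigenvalue decay [3]. The main work lies in the rank and in the lower bounds on $\mu_j$.

### 3.1 Rank of the Gramian

Let $\nu(\mathbf i)=\min\{s\ge0:\mathbf i\in s\Delta\}$. Equivalently, $\nu(\mathbf i)=\max_\xi\xi\cdot\mathbf i$, where $\xi$ runs over the linear functionals equal to $1$ on a facet of $\Delta$. These functionals are rational, so $\nu$ takes a discrete set of values. Let $\mathcal P_s$ and $\mathcal P_{<s}$ be spanned by the monomials with $\nu\le s$ and $\nu<s$, respectively.

**Lemma 7.** *(i) The ideal $(\theta_1\phi,\dots,\theta_d\phi)$ has finite codimension in $\mathcal P$.*

*(ii) There is a finite family $e_i\in\mathcal P$ such that, for every $L$, each $f\in\mathcal P_L$ is congruent modulo $\mathcal K$ to a sum $\sum_iP_i(\phi)e_i$ with polynomials $P_i$ of degree at most $L$.*

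*Proof.* Consider the graded algebra $\mathcal A=\bigoplus_s\mathcal P_s/\mathcal P_{<s}$. In $\mathcal A$, a product of monomials is the usual one if their exponents lie in the cone over a common facet, and it is zero otherwise. By Gordan's lemma, $\mathcal A$ is finitely generated.

Let $\Theta_l$ be the class of $\theta_l\phi$ in degree one. Suppose a homomorphism $\mathcal A\to\mathbb C$ does not vanish in all positive degrees. Then it is evaluation at some $z\in(\mathbb C^*)^d$ on the monomials in the cone over some proper face, and it is zero on the other monomials. By nondegeneracy, it does not annihilate all the $\Theta_l$. The Nullstellensatz shows that $\mathcal A/(\Theta_1,\dots,\Theta_d)$ is finite dimensional, as in [14]. This gives (i).

For $\mathbf i\ne\mathbf 0$, let $\sigma(\mathbf i)$ be the smallest face whose cone contains $\mathbf i$. Let $\mathcal A^k$ be spanned by the $z^{\mathbf i}$, $\mathbf i\neq \mathbf 0$, with $\dim\sigma(\mathbf i)\ge k$. These are graded ideals. The ideal $\mathcal A^0$ is the part of positive degree, and $\mathcal A^d=0$.

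Each quotient $\mathcal A^k/\sum_l\Theta_l\mathcal A^k$ is a finitely generated module over a finite dimensional algebra, so it is finite dimensional. Hence there is $s_0\ge1$ such that, in every degree $s>s_0$, the ideal $\mathcal A^k$ is spanned by the classes of
$$z^{\mathbf i}(w\cdot\theta\phi),\qquad w\in\mathbb C^d,\quad z^{\mathbf i}\in\mathcal A^k,\quad\nu(\mathbf i)=s-1 .$$
Choose a facet functional $\xi$ with $\xi\cdot\mathbf i=\nu(\mathbf i)$, and put $\beta=w\cdot\mathbf i/\nu(\mathbf i)$. Applying (3) to $w-\beta\xi$ gives
$$z^{\mathbf i}(w\cdot\theta\phi)\equiv\beta\phi z^{\mathbf i}+\beta\sum_{\mathbf n}\psi(\mathbf n)(\xi\cdot\mathbf n-1)z^{\mathbf i+\mathbf n}\pmod{\mathcal K}.$$
Suppose a nonzero term of the last sum has degree $s$. Then $\nu(\mathbf n)=1$, and $\mathbf i$ and $\mathbf n$ lie in the cone over a common facet. So $\sigma(\mathbf i+\mathbf n)$ contains both $\sigma(\mathbf i)$ and $\mathbf n$. Also $\mathbf n\notin\sigma(\mathbf i)$, because $\xi=1$ on $\sigma(\mathbf i)$. The term therefore lies in $\mathcal A^{k+1}$.

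Descending induction on $k$ now gives
$$\mathcal P_s\subset\mathcal K+\phi\mathcal P_{s-1}+\mathcal P_{<s}\qquad(s>s_0).$$
Induction on $s$ proves (ii), with the $e_i$ a basis of $\mathcal P_{s_0}$. ∎

Let $U_L$ be the direct sum of the space $\{\mathbf G_f:f\text{ supported on }\mathcal T_L\}$ and the space of polynomial vectors of degree less than $L$. Then $\dim U_L=r_L+n_dL$. By (2), $U_L+\lambda U_L\subset U_{L+1}$.

**Lemma 8.** *There are $L_0\geq 1$ and vectors $H_1,\dots,H_N\in U_{L_0}$, linearly independent over $\mathbb C(\lambda)$, such that for all $L\ge L_0$,*
$$U_L=U_{L_0-1}\oplus\bigoplus_{i=1}^N\{PH_i:\deg P\le L-L_0\}. \tag{4}$$

*Proof.* If $f$ is supported on $\mathcal T_L$, then $z^{-\mathbf a}f\in\mathcal P_{L+C}$. By Lemma 7 and (2), there is a fixed finite dimensional space $V$ with $U_L\subset\sum_{k\le L}\lambda^kV$ for all $L$.

Let $h$ be a new variable. Then $\bigoplus_LU_Lh^L$ is a graded submodule of the $\mathbb C[h,\lambda h]$-module generated by $V$. By Hilbert's basis theorem it is finitely generated, so $U_{L+1}=U_L+\lambda U_L$ for large $L$.

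Multiplication by $\lambda$ thus maps $U_L/U_{L-1}$ onto $U_{L+1}/U_L$ for large $L$. The dimensions of these quotients must stabilize, so the maps are bijective for all $L\ge L_0$, for some $L_0$. Lift a basis of $U_{L_0}/U_{L_0-1}$ to obtain the $H_i$. This gives (4), with the vectors $\lambda^kH_i$ linearly independent over $\mathbb C$. Hence the $H_i$ are independent over $\mathbb C(\lambda)$. ∎

Part (a) of Theorem 6 follows with $\kappa_{\mathcal D}=N-n_d$. To see that $\kappa_{\mathcal D}\ge1$, note that the functionals $f\mapsto\langle z^{-\mathbf a}f\phi^k\rangle$, $k\ge0$, are independent on $\mathcal P$. The sets $\mathcal T_L$ exhaust $\mathbb Z^d$, so $r_L\to\infty$.

By (4), the quotient of $\bigcup_LU_L$ by $\bigoplus_i\mathbb C[\lambda]H_i$ is finite dimensional. It is therefore annihilated by a nonzero polynomial $q$, which we fix. In particular, $N$ is the dimension of the $\mathbb C(\lambda)$-span of $\bigcup_LU_L$.

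**Lemma 9.** *If $d\ge2$ or $n_d=1$, then $\kappa_{\mathcal D}=m\kappa$.*

*Proof.* Identify $\mathbb F=\mathbb C(\phi)$ with $\mathbb C(\lambda)$. Let $\mathcal O$ be the ring of fractions $f/P(\phi)$, where $f\in\mathcal P$ and $P$ is a nonzero polynomial. By (2), sending $f$ to $G_f$ modulo rational functions defines a surjective $\mathbb F$-linear map
$$\pi=(\pi_1,\dots,\pi_\kappa):\mathcal O\to\mathbb F^\kappa .$$
The number $\kappa_{\mathcal D}$ is the rank over $\mathbb F$ of the map $f\mapsto(\pi(z^{-\mathbf a}f))_{\mathbf a\in\mathcal D}$.

Choose $\mathcal D'\subset\mathcal D$ of size $m$ whose monomials $z^{-\mathbf a}$ are independent over $\mathbb F$. The components indexed by $\mathcal D'$ determine the others. It remains to show that these $m\kappa$ components are independent. This is immediate if $n_d=1$, so let $d\ge2$.

We use the $\mathbb F$-linear derivations $\partial_{kl}=(\theta_k\phi)\theta_l-(\theta_l\phi)\theta_k$ of $\mathcal O$. They satisfy $\pi\circ\partial_{kl}=0$, because
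$$\phi^n\partial_{kl}f=\theta_l(\phi^nf\,\theta_k\phi)-\theta_k(\phi^nf\,\theta_l\phi).$$
By Lemma 7(i), $\phi$ has finitely many critical points in $(\mathbb C^*)^d$. We need two consequences.

*First, a nonzero ideal $I\subset\mathcal O$ preserved by all $\partial_{kl}$ equals $\mathcal O$.* Let $Z$ be the zero set of $I\cap\mathcal P$. Near a noncritical point of $Z$, the $\partial_{kl}$ span the tangent spaces of the level set of $\phi$. All iterated $\partial_{kl}$-derivatives of elements of $I\cap\mathcal P$ vanish at that point. So $Z$ contains an irreducible component of the level set. As $Z$ contains only finitely many irreducible hypersurfaces, $\phi(Z)$ is finite. By the Nullstellensatz, $I$ contains a nonzero polynomial in $\phi$, which is a unit.

*Second, an element $g\in\mathcal O$ annihilated by all $\partial_{kl}$ lies in $\mathbb F$.* We may assume $g\in\mathcal P$. Then $dg=h\,d\phi$ for a rational function $h$ that is regular off the finite critical set. Since $d\ge2$, we have $h\in\mathcal P$. Moreover, $dh\wedge d\phi=0$. If $h\ne0$, the identity $\theta_1g=h\theta_1\phi$ shows that the difference between the highest and lowest exponents of $z_1$ is smaller for $h$ than for $g$. By induction on this difference, $h\in\mathbb C[\phi]$, and so $g\in\mathbb C[\phi]$.

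Now define
$$\mathcal J=\Big\{g\in\mathcal O^\kappa:\ \sum_i\pi_i(g_if)=0\text{ for all }f\in\mathcal O\Big\}.$$
This is an $\mathcal O$-module, and by the Leibniz rule it is preserved by every $\partial_{kl}$. A dependence among the $m\kappa$ components would give a nonzero element of $\mathcal J$.

Suppose there is one, and choose it with minimal support, say with first coordinate nonzero. The first coordinates of the elements of $\mathcal J$ supported in this set form a nonzero ideal preserved by the $\partial_{kl}$. So one of these elements, $g$, has $g_1=1$. Each $\partial_{kl}g$ has smaller support and must vanish. Hence $g\in\mathbb F^\kappa$ and $\sum_ig_i\pi_i=0$. This contradicts the surjectivity of $\pi$. ∎

### 3.2 Estimates for the Transfer Functions

The function $G_f$ is the integral, over a cycle, of a rational differential form depending rationally on $\lambda$. By the regularity theorem for Picard–Fuchs equations [6, Ch. II, §7], every such integral satisfies a linear differential equation with rational coefficients whose singular points, including $\infty$, are all regular. We apply this to the finitely many functions $G_{e_i}$.

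Let $\Sigma\subset\mathbb C$ be a nonempty finite set containing the finite singular points of their equations. Let $X$ be the universal cover of $\mathbb C\setminus\Sigma$. Fix $R_0>1$ exceeding the moduli of the points of $\Sigma$ and the maximum $\|\phi\|_\infty$ of $|\phi|$ on the torus. We lift the transfer functions to one fixed component $X_\infty$ of the preimage of $\{|\lambda|\ge R_0\}$ and continue them to $X$. The *branches* of a function $F$ are the functions $F\circ\gamma$, where $\gamma$ is a deck transformation.

Let $S$ be the finite dimensional space spanned by $1$ and all branches of the $G_{e_i}$. Put $S_L=\sum_{k\le L}\lambda^kS$. By Lemma 7 and (2), $G_f\in S_L$ for $f\in\mathcal P_L$.

Fix a disc $B\subset X_\infty$ of radius $1$ such that the concentric closed disc of radius $30$ also lies in $X_\infty$. Write $\|F\|_B$ for the $L^2$ norm on $B$ with respect to area.

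**Lemma 10.** *For each compact $Y\subset X$ there is a constant $C_Y$ such that*
$$\max_Y|F|\le C_Y^L\|F\|_B\qquad(F\in S_L,\ L\ge1).$$
*Also, $|F(\lambda)|\le C^L|\lambda|^{L+C}\|F\|_B$ on the part of $X_\infty$ where $|\arg\lambda|\le2\pi$.*

*Proof.* Remove small disjoint open discs about the points of $\Sigma$ from $\{|\lambda|\le R_0\}$. Let $Y_0\subset X$ be a compact set projecting onto the remainder.

Choose finitely many deck transformations $\gamma_i$ whose actions on $S$ span the actions of all deck transformations. Deck transformations commute with multiplication by $\lambda$. Therefore
$$F\circ\gamma=\sum_ic_i(\gamma)\,F\circ\gamma_i\qquad(F\in S_L),$$
with coefficients independent of $F$ and $L$. Let $M(F)$ be the maximum of $|F|$ on $\bigcup_i\gamma_iY_0$. It follows that $|F|\le C_YM(F)$ on every compact $Y$ lying over the remainder.

Next consider a point of $\Sigma\cup\{\infty\}$, with local coordinate $w$. On each component over the punctured disc about it, regularity gives an expansion
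$$F=\sum_{\alpha}\sum_{k=0}^{k_0}w^\alpha(\log w)^kh_{\alpha,k}(w). \tag{5}$$
Here $k_0$ and the finite set of exponents $\alpha$ are independent of $F$ and $L$, and no two exponents differ by an integer. The $h_{\alpha,k}$ are holomorphic in the disc, except that at $\infty$ they may have a pole of order at most $L$.

The values of $F$ on sufficiently many consecutive sheets determine the $h_{\alpha,k}(w)$ through an invertible confluent Vandermonde system. This system does not depend on $F$ or $L$. Hence $|h_{\alpha,k}|$ is at most a constant times $M(F)$ on the boundary circle. Apply the maximum principle to $h_{\alpha,k}$, or to $w^Lh_{\alpha,k}$ at $\infty$. A compact set meets only finitely many of these components, so both assertions follow with $M(F)$ in place of $\|F\|_B$.

Finally, repeated use of the three circles theorem gives a compact $Y$ and $\vartheta\in(0,1)$, independent of $F$, such that
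$$M(F)\le C\|F\|_B^\vartheta\,(\max_Y|F|)^{1-\vartheta}\le C^L\|F\|_B^\vartheta M(F)^{1-\vartheta}.$$
Thus $M(F)\le C^L\|F\|_B$. ∎

The next lemma recovers a vector on the targets from its transfer functions without enlarging the target ball.

**Lemma 11.** *If $f$ is supported on $\mathcal T_L$, $L\ge1$, there is $\tilde f$ supported on $\mathcal T_L$ such that*
$$\mathbf G_{\tilde f}=\mathbf G_f,\qquad\|\tilde f\|\le C^L\max_{\mathbf a\in\mathcal D}\|G_{z^{-\mathbf a}f}\|_B .$$

*Proof.* For $L<L_0$ this follows from finite dimensionality, and for $\mathbf G_f=0$ we take $\tilde f=0$. Otherwise, normalize the maximum to be $1$. Using (4), write $\mathbf G_f=F_0+\sum_iP_iH_i$ with $F_0\in U_{L_0-1}$. We have $qF_0=\sum_ip_iH_i$, where the polynomials $p_i$ depend linearly on $F_0$. Thus
$$q\mathbf G_f=\sum_iQ_iH_i,\qquad Q_i=qP_i+p_i,\qquad\deg Q_i\le L+C. \tag{6}$$

Consider the rows $(H_{1,\mathbf a}\circ\gamma,\dots,H_{N,\mathbf a}\circ\gamma)$, for all drivers $\mathbf a$ and deck transformations $\gamma$. We claim that they have rank $N$ over the field of meromorphic functions on $X$.

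If not, their common kernel is nonzero and invariant under deck transformations. Its reduced echelon basis is unique, so the entries of that basis are single valued. These entries are quotients of minors. Each minor has an expansion of the form (5) with meromorphic $h_{\alpha,k}$. Such expansions are unique, so a single valued quotient of minors is locally a quotient of two coefficient functions. It is therefore meromorphic at every point of $\Sigma\cup\{\infty\}$, and hence rational. This contradicts the independence of the $H_i$ over $\mathbb C(\lambda)$.

Fix $N$ rows whose determinant has no zero on some small closed disc. Cramer's rule, applied to the corresponding branches of (6), and Lemma 10 bound each $Q_i$ by $C^L$ on that disc. Since $\deg Q_i\le L+C$, the coefficients of $Q_i$ and of its remainder modulo $q$ are at most $C^L$.

The remainder of $Q_i$ equals that of $p_i$. The map $F_0\mapsto(p_i\bmod q)_i$ is injective, because the sum (4) is direct. Its domain is a fixed finite dimensional space, so $F_0$ has norm at most $C^L$. The coefficients of $P_i=(Q_i-p_i)/q$ are then also at most $C^L$.

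Discard the polynomial parts of $F_0$ and $H_i$ at infinity. The results have the form $\mathbf G_{f_0}$ and $\mathbf G_{h_i}$, where $f_0$ and the fixed $h_i$ are supported on $\mathcal T_{L_0}$, and $\|f_0\|\le C^L$. By (2), the vector $\tilde f=f_0+\sum_iP_i(\phi)h_i$ has the required properties. ∎

It remains to pass from transfer functions to impulse responses, keeping track of the exact power of the horizon.

**Lemma 12.** *For $f\in\mathcal P_L$, $L\ge1$, and $1\le t_f\le\infty$,*
$$\|E_f\|_{L^2(0,t_f)}\ge C^{-L}(1+L/t_f)^{-\kappa L}\|G_f\|_B .$$

*Proof.* We may assume $\|G_f\|_B=1$. Put $g_k=\langle f\phi^k\rangle$.

*Step 1: the branches of $G_f$ span a space of dimension $s\le\kappa+1$.* By Lemma 7(i), there is a nonzero polynomial $P$ such that every $g\in\mathcal P$ satisfies $P(\phi)g=\sum_lv_l\theta_l\phi$ for some $v_l\in\mathcal P$. Since $\langle\theta_l(v_l/(\lambda-\phi))\rangle=0$, we get
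$$G_{P(\phi)g}'=G_{\sum_l\theta_lv_l}.$$
Together with (2), this shows that the $(\kappa+1)$-dimensional space of Definition 5 is closed under differentiation. So $G_f$ satisfies a linear differential equation of order at most $\kappa+1$ with rational coefficients. All its branches satisfy the same equation.

*Step 2: the Wronskian is not too small.* Choose a basis $F_1=G_f,F_2,\dots,F_s$ of the span of the branches, orthonormal for $\|\cdot\|_B$. All the $F_i$ lie in $S_L$. By Lemma 10, their derivatives of order at most $s$ are bounded by $C^L$ on the concentric disc $29B$. Let $D_k$ be the Wronskian of $F_1,\dots,F_k$. We prove by induction that
$$\max_{2B}|D_k|\ge C^{-L}. \tag{7}$$
This is clear for $k=1$.

We use Cartan's minimum modulus theorem [15, Lecture 11]. If $D$ is holomorphic on $|\lambda-\lambda_0|\le2eR$ and $|D(\lambda_0)|=1$, then $\log|D|\ge-C_\varepsilon\log\max|D|$ on $|\lambda-\lambda_0|\le R$, outside discs whose radii sum to at most $\varepsilon R$. Apply this to a multiple of $D_{k-1}$, with $R=4$ and with $\lambda_0$ supplied by (7). We obtain a circle concentric with $B$, of radius between $1$ and $2$, on which $|D_{k-1}|\ge C^{-L}$.

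Near this circle, define functions $a_1,\dots,a_{k-1}$ by
$$\sum_{i<k}a_iF_i^{(l)}=F_k^{(l)},\qquad0\le l\le k-2 .$$
Differentiating shows that $\sum_ia_i'F_i^{(l)}$ is $0$ for $l<k-2$ and is $D_k/D_{k-1}$ for $l=k-2$. By Cramer's rule, $|a_i'|\le C^L|D_k|$ on the circle. Fix a point $\lambda_1$ of the circle and integrate along it to obtain
$$\Big|F_k-\sum_{i<k}a_i(\lambda_1)F_i\Big|\le C^L\max_{2B}|D_k| .$$
By the maximum principle this also holds on $B$. By orthonormality, the function on the left has $\|\cdot\|_B$-norm at least $1$. This proves (7).

*Step 3: a lower bound near infinity.* A loop about $p\in\Sigma$ multiplies $D_s$ by a product of $s$ eigenvalues of the action of that loop on $S$. There are finitely many such products. By (5), $D_s=O(|\lambda-p|^{-C})$ in sectors at $p$, with an exponent independent of $f$ and $L$. Hence $D_s\prod_{p\in\Sigma}(\lambda-p)^{\beta_p}$ is entire, for some exponents $\beta_p$ taken from a fixed finite set.

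Fix $R_1\ge2R_0$ such that $|\lambda|\le R_1$ on $2B$, and let $R\ge R_1$. By (7) and the maximum principle, $|D_s|\ge C^{-L}R^{-C}$ at some point of $X_\infty$ with $|\lambda|=2R$ and $|\arg\lambda|\le\pi$.

At this point, Cauchy's estimates bound the first column of the Wronskian by $C\max_{|\lambda|\ge R}|G_f|$. With Lemma 10, they bound each other column by $C^LR^{L+C}$. There are at most $\kappa$ other columns, so
$$\sum_{k\ge0}|g_k|R^{-k}\ge C^{-L}R^{-\kappa L-C}\qquad(R\ge R_1). \tag{8}$$
Lemma 10 on the circle $|\lambda|=R_0$ also gives
$$|g_k|\le C^LR_0^k . \tag{9}$$

*Step 4: return to the time domain.* Put $\tau=\min(t_f,L)$, $\eta=\tau/L\in[1/L,1]$ and $R=R_1/\eta$. The right side of (8) is at least $C^{-L}\eta^{\kappa L}$. By (9), the terms with $k\ge n_0L$ contribute at most $2C^L(\eta/2)^{n_0L}$. This is less than half of that lower bound for a sufficiently large fixed integer $n_0\ge\kappa$.

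So some $k<n_0L$ satisfies $|g_k|R^{-k}\ge C^{-L}\eta^{\kappa L}$. Since $R\tau\ge L$ and $k!\le(n_0L)^k$, we obtain
$$|g_k|\tau^k/k!\ge C_1^{-L}\eta^{\kappa L}$$
with a fixed constant $C_1$.

For an integer $n\ge n_0$, let $Q(u)$ be the Taylor polynomial of degree less than $nL$ of $E_f(\tau u)=\sum_kg_k\tau^ku^k/k!$. Expansion in Legendre polynomials bounds each coefficient of $Q$ by $A^{nL}\|Q\|_{L^2(0,1)}$, where $A$ is an absolute constant. Therefore
$$\|Q\|_{L^2(0,1)}\ge A^{-nL}C_1^{-L}\eta^{\kappa L}.$$
If $n\ge2eR_0$, then (9) bounds the Taylor remainder on $[0,1]$ by $2C^L(eR_0\eta/n)^{nL}$. For a sufficiently large fixed $n$, this is less than half of the last lower bound. Since $\tau\ge1$ and $\eta\ge(1+L/t_f)^{-1}$, the lemma follows. ∎

### 3.3 Proof of Theorem 6

Part (a) and the identity $\kappa_{\mathcal D}=m\kappa$ were proved in Section 3.1.

*Lower bounds.* Let $f$ be orthogonal to $\ker\bar W$, and take $\tilde f$ from Lemma 11. Then $\tilde f-f\in\ker\bar W$, so $\|f\|\le\|\tilde f\|$. Apply Lemma 12 to each $z^{-\mathbf a}f\in\mathcal P_{L+C}$ and use (1). For $t_f\ge1$, this gives
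$$\mu_{r_L}\ge C^{-L}(1+L/t_f)^{-2\kappa L}. \tag{10}$$
Given $j\le r_L$, let $L'\ge1$ be the least radius with $r_{L'}\ge j$. Then $L'\le L$, and $L'\le j/\kappa_{\mathcal D}+C$ by (a). The Gramian of $\mathcal T_{L'}$ is a principal submatrix of $\bar W$. Cauchy interlacing and (10) at radius $L'$ yield
$$\mu_j\ge C^{-j}(1+j/t_f)^{-2\kappa j/\kappa_{\mathcal D}} .$$
This is the lower bound on $\mu_j$ in both (b) and (c).

*Upper bound in (b).* By stability, the function $\chi=(\phi+1)/(\phi-1)$ satisfies $|\chi|\le e^{-c}$ on the torus. For $u,v$ in the open left half-plane,
$$\int_0^\infty e^{t(u+\bar v)}dt=\frac{2}{(u-1)(\bar v-1)}\sum_{k\ge0}\Big(\frac{u+1}{u-1}\Big)^k\Big(\frac{\bar v+1}{\bar v-1}\Big)^k .$$
At $t_f=\infty$, formula (1) therefore becomes
$$f^*\bar Wf=2\sum_{\mathbf a\in\mathcal D}\sum_{k\ge0}\Big|\Big\langle\frac{z^{-\mathbf a}f\chi^k}{\phi-1}\Big\rangle\Big|^2 .$$
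The terms with $k<n$ vanish on a subspace of codimension at most $n_dn$. The remaining terms sum to at most $Ce^{-2cn}\|f\|^2$. The minimax principle proves (b). It also follows that $\mu_j\le C$ at every horizon.

*Upper bound in (c).* Take $\mathcal D'$ as in Lemma 9. There are polynomials $P\ne0$ and $P_{\mathbf a\mathbf a'}$, of degree at most some fixed $k_1$, such that
$$P(\phi)z^{-\mathbf a}=\sum_{\mathbf a'\in\mathcal D'}P_{\mathbf a\mathbf a'}(\phi)z^{-\mathbf a'}\qquad(\mathbf a\in\mathcal D).$$
Impose $\langle z^{-\mathbf a}f\phi^k\rangle=0$ for $k<n+k_1$ when $\mathbf a\in\mathcal D'$, and for $k<k_1$ otherwise. These are at most $mn+C$ conditions. By the displayed relation and induction on $k$, they force $\langle z^{-\mathbf a}f\phi^k\rangle=0$ for all $\mathbf a\in\mathcal D$ and $k<n$.

For $\operatorname{Re}w\le0$ we have $|e^w-\sum_{k<n}w^k/k!|\le|w|^n/n!$. By (1) and the minimax principle,
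$$\mu_j\le n_d\,t_f\Big(\frac{e\|\phi\|_\infty t_f}{n}\Big)^{2n}\qquad\text{if }j>mn+C,\ n\ge1 .$$
When $j$ is large and $1\le t_f\le j$, choose $n=j/m-O(1)$. This gives $\mu_j\le C^j(1+j/t_f)^{-2j/m}$. If $j$ is bounded or $t_f>j$, the same inequality follows from $\mu_j\le C$. ∎

The theorem also describes the best target sets with an invertible Gramian.

**Corollary 13.** *The largest output controllable subset of $\mathcal T_L$ has $r_L$ nodes. For $1\le n_t\le r_L$, the largest value of the least Gramian eigenvalue over subsets of $n_t$ nodes lies between $\mu_{n_t}/(n_t|\mathcal T_L|)$ and $\mu_{n_t}$.*

*Proof.* The upper bounds follow from interlacing. For the lower bound we use the standard maximal volume argument. Let the columns of $Q$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_{n_t}$. Choose a square submatrix $Q_0$, formed by $n_t$ rows of $Q$, with largest absolute determinant. By Cramer's rule, the entries of $QQ_0^{-1}$ have modulus at most $1$. Hence $\|Q_0^{-1}\|^2\le n_t|\mathcal T_L|$. The Gramian of the chosen nodes dominates $\mu_{n_t}Q_0Q_0^T$, which gives the bound. ∎

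## 4 Nearest Neighbor Lattice

The stable nearest neighbor lattice in dimension $d$ has
$$\phi=p+\sum_{k=1}^ds_k(z_k+z_k^{-1}),\qquad s_k>0,\qquad p<-2\sum_ks_k .$$
It is admissible by Remark 3. We use Siegel's theorem on Bessel functions [21], [20, Ch. 9]: if the nonzero numbers $\alpha_i$ have distinct squares, then the functions $J_0(\alpha_it)$ and $J_0'(\alpha_it)$ are algebraically independent over $\mathbb C(t)$.

**Theorem 14.** *Let $d_1,\dots,d_g$ be the multiplicities of the distinct values among $s_1,\dots,s_d$. Then $\kappa=\prod_i(d_i+1)-1$. For one driver node and $L\ge d-1$,*
$$r_L=\kappa L+(\kappa+1)(1-d/2).$$
*In particular, $\kappa=d$ if the $s_k$ are equal, and $\kappa=2^d-1$ if they are distinct.*

*Proof.* Place the driver at the origin. The response of node $\mathbf i$ is $e^{pt}b_{\mathbf i}(t)$, where $b_{\mathbf i}=\prod_kI_{|i_k|}(2s_kt)$ and $I_n$ is the modified Bessel function. So $r_L$ is the dimension of $V_L=\operatorname{span}\{b_{\mathbf i}:|\mathbf i|_1\le L\}$. Define
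$$Z_L=\operatorname{span}\{t^{-n}b_{\mathbf e}:\ \mathbf e\in\{0,1\}^d,\ n\ge0,\ n+|\mathbf e|_1\le L\},$$
$$Z_L'=V_L\oplus\operatorname{span}\{t^{-n}b_{\mathbf 0}:1\le n\le L\}.$$
The last sum is direct because $V_L$ consists of entire functions and $b_{\mathbf 0}(0)=1$.

By induction, the recurrence
$$I_{n+1}(2st)=I_{n-1}(2st)-\frac n{st}I_n(2st)$$
gives $V_L\subset Z_L$, and hence $Z_L'\subset Z_L$. It also gives $t^{-1}b_{\mathbf i}\in V_{|\mathbf i|_1+1}$ for $\mathbf i\ne\mathbf 0$. Thus $t^{-1}Z_L'\subset Z_{L+1}'$, which implies $Z_L\subset Z_L'$. We conclude that $r_L=\dim Z_L-L$.

The distinct functions $b_{\mathbf e}$ are indexed by tuples $(k_1,\dots,k_g)$ with $0\le k_i\le d_i$, where $k_i$ counts the factors $I_1$ with the $i$th weight. By Siegel's theorem they are linearly independent over $\mathbb C(t)$. For $L\ge d-1$, this gives
$$\dim Z_L=\sum_{k_1,\dots,k_g}\Big(L+1-\sum_ik_i\Big)=\Big(L+1-\frac d2\Big)\prod_i(d_i+1).$$
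Theorem 6 identifies the coefficient of $L$ in $r_L$ with $\kappa$. ∎

For example, on the isotropic square lattice a single driver can steer exactly $2L$ of the $2L^2+2L+1$ nodes of $\mathcal T_L$ independently. Lattice symmetry alone would leave about $L^2/4$.

### 4.1 Control Metrics

We now turn to the two metrics considered in [11]. When $\bar W$ is singular, we evaluate them on its range. The two corollaries below hold for every admissible lattice, and Theorem 14 supplies $\kappa$ in the nearest neighbor case.

#### 4.1.1 Trace of the Inverse

**Corollary 15.** *For the target set $\mathcal T_L$ and $t_f=\infty$, we have $ce^{cL}\le\operatorname{Tr}\bar W^+\le e^{CL}$. If $d\ge2$ or $n_d=1$, then uniformly for $t_f\ge1$,*
$$\log\operatorname{Tr}\bar W^+=2\kappa L\log(1+L/t_f)+O(L).$$
*The same estimates hold with $1/\mu_{r_L}$ in place of $\operatorname{Tr}\bar W^+$.*

*Proof.* Combine Theorem 6 with $1/\mu_{r_L}\le\operatorname{Tr}\bar W^+\le r_L/\mu_{r_L}$. ∎

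On the chain, the steady state rate can be found exactly. The reduction to orthogonal polynomials below is the method used by Widom and Wilf [23] for Hankel matrices.

**Theorem 16.** *Let $\phi=p+s(z+z^{-1})$ with $s>0$ and $p<-2s$. Let $\mathcal D=\{0\}$ and $t_f=\infty$. Define $u\in(1,3)$ and $\rho$ by*
$$\frac{16u^3}{(3-u)^3(1+u)}=\Big(\frac{|p|+2s}{|p|-2s}\Big)^2,\qquad\rho=\frac{\sqrt u+1}{\sqrt u-1}. \tag{11}$$
*Every output controllable target set whose furthest node is at distance $\ell\ge1$ satisfies*
$$\operatorname{Tr}\bar W^{-1}\le C\rho^{2\ell}/\sqrt\ell .$$
*The set $\{0,\dots,\ell\}$ is output controllable and satisfies $\operatorname{Tr}\bar W^{-1}\ge c\rho^{2\ell}/\sqrt\ell$.*

*Proof.* The left side of the first equation in (11) increases from $1$ to $\infty$ on $(1,3)$, so $u$ is well defined.

Nodes $i$ and $-i$ have the same response, so an output controllable set contains at most one of them. Its Gramian is therefore a principal submatrix of the Gramian of $\{0,\dots,\ell\}$. By interlacing, it suffices to treat the latter set.

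Write $\lambda=p+s(\zeta+\zeta^{-1})$ with $|\zeta|<1$. Then $G_{z^i}=\zeta^{|i|+1}/(s(1-\zeta^2))$. The imaginary $\lambda$-axis, together with $\infty$, corresponds to an analytic Jordan curve $\Gamma$ in the open unit disc. This curve is symmetric about the real axis and passes through $0$. Its other points have $\operatorname{Re}\zeta>0$, because they satisfy $\operatorname{Re}(\zeta+\zeta^{-1})=|p|/s$. By Plancherel's theorem,
$$\bar W_{i,j}=\frac1{2\pi s}\int_\Gamma\zeta^i\bar\zeta^j\frac{|d\zeta|}{|1-\zeta^2|},\qquad0\le i,j\le\ell .$$
This matrix is positive definite. If $P_k$ are the orthonormal polynomials of this measure, then $\operatorname{Tr}\bar W^{-1}=\sum_{k\le\ell}\|P_k\|^2$, where $\|P_k\|^2$ is the mean of $|P_k|^2$ on the unit circle.

Let $\Phi$ map the exterior of $\Gamma$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. For a positive continuous weight on an analytic curve, Szegő's theorem [22, §16.4] states that $P_k/\Phi^k$ converges locally uniformly outside the curve to a function without zeros. We must therefore locate the maximum of $|\Phi|$ on the unit circle.

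Up to an additive constant, $\log|\Phi(z)|$ is the integral of $\frac12\log|(z-\zeta)(z-\bar\zeta)|$ against the equilibrium measure of $\Gamma$. For $z=-e^{\mathrm iy}$ and $\zeta\in\Gamma$,
$$|(z-\zeta)(z-\bar\zeta)|^2\le|1+\zeta|^4-4(1-\cos y)\operatorname{Re}\zeta ,$$
with equality at $y=0$. Put $\rho_*=|\Phi(-1)|$. By this inequality and smoothness,
$$\rho_*e^{-Cy^2}\le|\Phi(-e^{\mathrm iy})|\le\rho_*e^{-cy^2},\qquad|y|\le\pi .$$
So $\|P_k\|^2$ is comparable to $\rho_*^{2k}/\sqrt{k+1}$, and $\operatorname{Tr}\bar W^{-1}$ is comparable to $\rho_*^{2\ell}/\sqrt\ell$.

To compute $\rho_*$, use the coordinate $w=(\Phi-1)/(\Phi+1)$, which maps the exterior of $\Gamma$ onto the right half-plane. It sends $\zeta=\infty$ to $1$ and $\zeta=0$ to $\infty$. It sends $\zeta=1$ to a point $w_-\in(0,1)$, and $\zeta=-1$ to $w_+=(\rho_*+1)/(\rho_*-1)$.

The function $-\lambda(w)$ is real on the real axis and imaginary on the imaginary axis. Its only poles in the closed half-plane are simple poles at $1$ and $\infty$. By reflection it is an odd rational function,
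$$-\lambda(w)=\beta\Big(w+\frac{\gamma w}{w^2-1}\Big),$$
for some constants $\beta,\gamma$. The points $w_\pm$ are critical points of this function, with values $|p|\pm2s$.

The critical points satisfy $(w^2-1)^2=\gamma(w^2+1)$. It follows that $(1+w_+^2)(1+w_-^2)=4$ and that the critical values are $2\beta w_\pm^3/(1+w_\pm^2)$. With $u=w_+^2$, we get $w_-^2=(3-u)/(1+u)$, so $1<u<3$. Squaring the ratio of the two critical values gives (11). Hence $\rho_*=\rho$. ∎

For $p=-3$ and $s=1$, the lower bound of [11], which has the correct rate for a single target, grows like $6.85^\ell$. Theorem 16 shows that the worst target set has rate $\rho^2\approx41.7$. As $|p|\downarrow2s$, the former rate tends to $1$, while $\rho^2$ tends to $7+4\sqrt3\approx13.9$.

#### 4.1.2 Volume of the Controllability Ellipsoid

The volume of the ellipsoid within the reachable space is governed by $\det^+\bar W=\prod_{j\le r_L}\mu_j$.

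**Corollary 17.** *For the target set $\mathcal T_L$ and $t_f=\infty$, we have $cL^2-C\le-\log\det^+\bar W\le CL^2$. If $d\ge2$ or $n_d=1$, then uniformly for $t_f\ge1$,*
$$-\log{\det}^+\bar W=m\kappa^2L^2\log(1+L/t_f)+O(L^2).$$

*Proof.* Sum the estimates of Theorem 6 over $j$. In (c), replacing $\log(1+j/t_f)$ by $\log(1+r_L/t_f)$ changes the sum by at most $2\sum_{j\le r_L}j\log(r_L/j)=O(L^2)$. Now use $r_L=m\kappa L+O(1)$. ∎

## 5 Discussion and Conclusion

For balls in admissible lattices, the steady state energy of the hardest reachable direction is exponential in the radius, from above as well as from below. Distance also limits the number of targets that can be controlled. Suppose all targets lie within distance $L$ of every driver. The Gramian is a sum of single driver Gramians, so output controllability of $n_t$ targets requires $n_t\le n_d(\kappa L+C)$, with $C$ depending only on the lattice. Steering a whole ball from drivers inside it thus takes at least $cL^{d-1}$ drivers. A placement rule based on distance, such as the one proposed in [11], has to respect this rank constraint.

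Several cases are not covered. We have not treated degenerate weights, nor the exact finite horizon coefficient for several drivers in one dimension. The steady state rate has been identified only for the nearest neighbor chain. On other lattices, our upper bounds on energy apply to balls and to the best subsets of a given size, and we make no such claim for every output controllable subset.

## References

[1] K. Ammari and M. Sini. Point-source control of waves on the Bethe lattice: reachable sets and sharp control costs. arXiv:2612.26629, 2026.

[2] G. Baggio and S. Zampieri. Controllability of large-scale networks: the control energy exponents. *IEEE Transactions on Control of Network Systems*, 2023.

[3] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

[4] G. Binyamini and G. Dor. A uniform version of the Petrov–Khovanskii theorem. arXiv:1108.1846, 2011.

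[5] Y.-Z. Chen, L.-Z. Wang, W.-X. Wang, and Y.-C. Lai. Energy scaling and reduction in controlling complex networks. *Royal Society Open Science*, 3:160064, 2016.

[6] P. Deligne. *Équations différentielles à points singuliers réguliers*. Lecture Notes in Mathematics 163, Springer, 1970.

[7] A. Douai and C. Sabbah. Gauss–Manin systems, Brieskorn lattices and Frobenius structures (I). *Annales de l'Institut Fourier*, 53, 2003.

[8] G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control*, 13, 1975.

[9] L. Gavrilov. Petrov modules and zeros of Abelian integrals. *Bulletin des Sciences Mathématiques*, 122, 1998.

[10] Yu. Ilyashenko and S. Yakovenko. Double exponential estimate for the number of zeros of complete Abelian integrals and rational envelopes of linear ordinary differential equations with an irreducible monodromy group. *Inventiones Mathematicae*, 121, 1995.

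[11] I. Klickstein and F. Sorrentino. Optimal input placement in lattice graphs. arXiv:1808.07750, 2018.

[12] I. Klickstein and F. Sorrentino. Control distance and energy scaling of complex networks. arXiv:1808.07146, 2018.

[13] I. Klickstein and F. Sorrentino. Control energy of lattice graphs. arXiv:1808.05554, 2018.

[14] A. G. Kouchnirenko. Polyèdres de Newton et nombres de Milnor. *Inventiones Mathematicae*, 32, 1976.

[15] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[16] M. Lüscher and P. Weisz. Coordinate space methods for the evaluation of Feynman diagrams in lattice field theories. *Nuclear Physics B*, 445, 1995.

[17] T. Morita. Useful procedure for computing the lattice Green's function: square, tetragonal, and bcc lattices. *Journal of Mathematical Physics*, 12:1744–1747, 1971.

[18] A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. *Systems & Control Letters*, 96, 2016.

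[19] F. Pasqualetti, S. Zampieri, and F. Bullo. Controllability metrics, limitations and algorithms for complex networks. *IEEE Transactions on Control of Network Systems*, 1, 2014.

[20] A. B. Shidlovskii. *Transcendental Numbers*. De Gruyter, 1989.

[21] C. L. Siegel. Über einige Anwendungen diophantischer Approximationen. *Abhandlungen der Preussischen Akademie der Wissenschaften*, 1929.

[22] G. Szegő. *Orthogonal Polynomials*. 4th edition, American Mathematical Society, 1975.

[23] H. Widom and H. Wilf. Small eigenvalues of large Hankel matrices. *Proceedings of the American Mathematical Society*, 17, 1966.
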